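# A Continuous Limit Criterion for the Convergence of Multi-Block ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous limits of the alternating direction method of multipliers (ADMM) have mostly been used to suggest convergence rates. We show that for Gauss–Seidel ADMM with $N$ blocks, the limit decides whether a general convergence guarantee exists at all. Suppose that the constraint matrix has full row rank, and that each block has full column rank and at least $4N$ columns. The large-penalty limit is a differential inclusion whose metric need not be symmetric on the feasible directions. We prove that some constant choice of penalty, dual step and proximal weights gives convergence on all convex problems with a KKT pair if and only if this metric is symmetric, that is, if and only if the limit is a gradient flow. The same condition determines the complexity on smooth strongly convex problems with condition number $\kappa$ and more than one feasible point. With dual steps below 2 and proximal weights of comparable size, the best tuning needs $\Theta(\kappa^{1/2})$ iterations per digit in the symmetric case and $\Theta(\kappa^{2/3})$ otherwise. The latter becomes $\Theta(\kappa)$ without proximal terms. Finally, for connected constraints, every consistent stationary proximal splitting scheme that converges on all convex problems, matrix-valued variables included, has a gradient flow as its limit on smooth objectives.

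## 1 Introduction

Following Su et al. (2016), many first-order methods have been studied through their continuous limits. França et al. (2018) derived the limit of two-block ADMM for smooth objectives. Yuan et al. (2019) and França et al. (2023) treated nonsmooth objectives by differential inclusions. In particular, Yuan et al. (2019) model linearized, gradient-based and generalized ADMM by inclusions of the form $0\in\partial F(X)+M\dot X$. The matrix $M$ varies with the method, but it is always symmetric, and their $\mathcal O(1/t)$ estimates use this symmetry. We ask whether the symmetry is necessary, and what it implies for the discrete method at a fixed penalty.

The question has content once there are three or more blocks. Consider

$$\underset{x=(x_1,\dots,x_N)}{\text{minimize}}\ \ F(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\quad Ax=\sum_{i=1}^N A_ix_i=b, \tag{1.1}$$

where $A_i\in\mathbb R^{m\times d_i}$ and the $f_i$ are proper closed convex functions. One iteration of multi-block ADMM updates the blocks $i=1,\dots,N$ in order, and then the scaled multiplier:

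$$x_i^{k+1}=\operatorname*{argmin}_{x_i}\Big\{f_i(x_i)+\frac\rho2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-b+u^k\Big\|^2+\frac\rho2\|x_i-x_i^k\|_{P_i}^2\Big\}, \tag{1.2a}$$

$$u^{k+1}=u^k+\beta(Ax^{k+1}-b). \tag{1.2b}$$

Here $\rho>0$ is the penalty, $\beta>0$ is the dual step, and $P_i\succeq0$ are proximal weights.

Chen et al. (2016) showed by an example that (1.2) can diverge when $N=3$ and $P_i=0$. They also gave orthogonality conditions under which this is avoided. Later guarantees restrict the objective, through strong convexity (Han & Yuan, 2012; Lin et al., 2015; Tao & Yuan, 2016) or through an error bound and a problem-dependent dual step (Hong & Luo, 2017). Others change the method, by back substitution (He et al., 2012), parallel updates (Deng et al., 2017), hybrid updates (Xu, 2018) or random permutations (Sun et al., 2020). Ozaslan et al. (2024) replace it by a primal–dual flow. Symmetry of an associated matrix is a familiar ingredient of such proofs, and Jiang et al. (2025) use its absence to explain why they do not apply to the plain method. To our knowledge, it has not been determined for which constraint matrices (1.2) can be tuned to solve every convex problem.

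### 1.1 Our Contributions

We answer this question when $A$ has full row rank and each $A_i$ has full column rank and at least $4N$ columns. The answer depends only on the antisymmetric part $\omega$ of the metric in the continuous limit.

- For Lipschitz objectives and stable parameters, we derive the limit rigorously. It decreases the objective whether or not $\omega=0$ (Theorem 1).
- Constant parameters that work for all convex problems exist if and only if $\omega=0$ (Theorem 2).
- For dual steps below 2 and proximal weights of comparable size, we find the sharp dependence of the best linear rate on the condition number (Theorem 3).
- For connected constraints and matrix-valued variables, a gradient flow limit is necessary for every consistent stationary proximal splitting scheme (Theorem 4).

The main new content is in the necessity statements and the lower bounds. The sufficiency proofs follow the contraction technique of He & Yuan (2012), with strong convexity absorbing cross terms as in Han & Yuan (2012). The instability behind our negative results is a discrete relative of a classical effect in mechanics: a small circulatory force destabilizes two oscillators of equal frequency (Merkin, 1997).

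### 1.2 Notations

Subscripts index blocks and superscripts index iterations. We write $d=\sum_id_i$, $K=\ker A$, and $\Pi$ for the orthogonal projector onto $K$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_H^2=\langle x,Hx\rangle$. We set $r^k=Ax^k-b$ and $\Delta x=x^{k+1}-x^k$. A *KKT pair* $(x^*,u^*)$ satisfies $Ax^*=b$ and $-\rho A^\top u^*\in\partial F(x^*)$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

## 2 Continuous Limit of Multi-Block ADMM

The scheme (1.2) contains two common methods.

Case (i): *Direct ADMM* takes $P_i=0$, usually with $\beta=1$.

Case (ii): *Linearized ADMM* takes $P_i=\tau I-A_i^\top A_i$, so that each subproblem is a proximal mapping of $f_i$.

Write $A^\top A=D+L+L^\top$, where $D$ is block diagonal and $L$ is strictly block lower triangular. Let $P=\operatorname{diag}(P_i)$ and $Q=P+D+L$. The optimality conditions of (1.2a) are

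$$\xi^{k+1}+A^\top(u^k+r^k)+Q\Delta x=0,\qquad \xi^{k+1}\in\rho^{-1}\partial F(x^{k+1}). \tag{2.1}$$

We decompose

$$Q=S+\tfrac12A^\top A+W,\qquad S=P+\tfrac12D,\qquad W=\tfrac12(L-L^\top). \tag{2.2}$$

On $K$, the symmetric part of $Q$ is the block diagonal matrix $S$. The antisymmetric part is $W$, which none of the parameters can change.

### 2.1 Main Results

**Assumption 1.** *The matrix $A$ has full row rank, and each $A_i$ has full column rank.*

**Definition 1.** *The circulation of $(A_1,\dots,A_N)$ is the antisymmetric bilinear form on $K$ given by*

$$\omega(v,v')=2\langle v,Wv'\rangle=\sum_{i>j}\big(\langle A_iv_i,A_jv_j'\rangle-\langle A_jv_j,A_iv_i'\rangle\big).$$

Thus $\omega=0$ is the matrix identity $\Pi(L-L^\top)\Pi=0$. We call $(\beta,P)$ *stable* if (1.2) converges from every initial point when $F=0$.

**Theorem 1 (Continuous Limit).** *Let Assumption 1 hold, let $(\beta,P)$ be stable, and let the $f_i$ be convex and Lipschitz. Start from $Ax^0=b$ and $u^0=0$, and let $X_\rho$ be the piecewise linear curve with $X_\rho(k/\rho)=x^k$. Every sequence $\rho\to\infty$ has a subsequence along which $X_\rho$ converges locally uniformly to a Lipschitz solution of*

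$$0\in\partial F(X(t))+Q\dot X(t)+\operatorname{range}A^\top,\qquad AX(t)=b,\qquad X(0)=x^0. \tag{2.3}$$

*Every Lipschitz solution satisfies $\frac{d}{dt}F(X)=-\|\dot X\|_S^2$ almost everywhere. If it stays within distance $R$ of a minimizer $x^*$, then*

$$F(X(t))-F(x^*)\le\frac{\|Q\|^2R^2}{\lambda_{\min}(S)\,t}.$$

*If $\omega=0$, the solution is unique. For every $\beta>0$ and every symmetric block diagonal $P_0$, the pair $(\beta,P_0+\tau I)$ is stable for all large $\tau$.*

**Remark 1.** If $\omega=0$, then (2.3) is the subgradient flow of $F$ on the feasible set in the metric $S$. If $\omega\ne0$, the flow for $F=\frac12\|x\|_S^2$ has nonreal eigenvalues at its equilibrium, so it is not a gradient flow in any metric. For $N=2$ we always have $\omega=0$. Taking $A_2=-I$ and $P_2=0$ gives the metric $A_1^\top A_1+P_1$ in the variable $x_1$, as in the unrelaxed case of Yuan et al. (2019).

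The descent estimate in Theorem 1 suggests that circulation is harmless. For the discrete method this is false.

**Theorem 2 (Convergence Criterion).** *Let Assumption 1 hold.*

*(a) Suppose $\omega=0$. For every $\beta\in(0,2)$ there is $\tau_0$, depending only on $A$ and $\beta$, with the following property. If $P\succeq\tau_0I$ and (1.1) has a KKT pair, then (1.2) converges to a KKT pair for every $\rho>0$ and every initial point. The averages $\bar x^k=\frac1k\sum_{j=1}^kx^j$ satisfy*

$$|F(\bar x^k)-F(x^*)|+\|A\bar x^k-b\|=\mathcal O(1/k).$$

*(b) Suppose $\omega\ne0$ and $d_i\ge4N$ for all $i$. For every $\beta>0$ and all $P_i\succeq0$, there are indicator functions $f_i$ of affine subspaces such that (1.1) has a KKT pair, but (1.2) diverges exponentially for every $\rho>0$ and almost every initial point. For each fixed $\rho$, the same holds with strongly convex quadratic functions $f_i$.*

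We next let the tuning depend on the conditioning of the objective. Consider all problems in which each $f_i$ is $\mu$-strongly convex with $\nu$-Lipschitz gradient, and put $\kappa=\nu/\mu$. The worst-case linear rate of a tuning $(\rho,\beta,P)$ is

$$\varrho=\sup_{f_1,\dots,f_N}\ \sup_{x^0,u^0}\ \limsup_{k\to\infty}\|(x^k,u^k)-(x^*,u^*)\|^{1/k}.$$

Fix $\chi\ge\max\{2,\operatorname{cond}D\}$. We call a tuning *admissible* if $\beta\in(0,2)$ and $\operatorname{cond}S\le\chi$. This includes direct ADMM, linearized ADMM with any $\tau\ge\|D\|$, and $P=\tau I$ with any $\tau\ge0$. Let $\delta(\kappa)$ be the supremum of $1-\varrho$ over admissible tunings, and let $\delta_0(\kappa)$ be the supremum over those with $P=0$.

**Theorem 3 (Convergence Rates).** *Let Assumption 1 hold and let $K\ne\{0\}$. The following hold for all $\kappa\ge1$, with constants depending only on $A$ and $\chi$.*

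*(a) If $\omega=0$, then $\delta(\kappa)\asymp\kappa^{-1/2}$.*

*(b) If $\omega\ne0$ and $d_i\ge4N$ for all $i$, then*

$$\delta(\kappa)\asymp\kappa^{-2/3},\qquad\delta_0(\kappa)\asymp\kappa^{-1}.$$

*The order $\kappa^{-2/3}$ is attained with $\beta=1$, $P=\kappa^{1/3}I$ and a penalty $\rho\asymp\mu\kappa^{1/3}$.*

The exponent $1/2$ is the familiar one for two blocks (Nishihara et al., 2015; Giselsson & Boyd, 2017). Our proof of that rate also applies, for any $\omega$, to the parallel linearized method, which is (2.1) with $Q=\tau I$ and $\tau>\|A\|^2$. In the setting of (b), sequential updating is therefore polynomially slower than parallel updating in the worst case.

## 3 Continuous Limit of General Splitting Schemes

We now allow arbitrary memory, repeated sweeps and correction steps. §3.1 shows that a gradient flow limit is still necessary, and §3.2 applies this to relaxation and momentum. Throughout this section $N\ge2$, and we translate $x$ so that $b=0$.

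### 3.1 Gradient Flow for Convergent Schemes

The following model is in the spirit of the resolvent splittings of Ryu (2020), with no limit on the number of proximal calls.

**Definition 2.** *A stationary scheme has a finite-dimensional state $w$. One iteration computes, for $j=1,\dots,n$,*

$$y_j=\operatorname*{argmin}_y\Big\{\rho^{-1}f_{i(j)}(y)+\tfrac12\|y\|_{H_j}^2-\langle\ell_j(w,y_1,\dots,y_{j-1}),y\rangle\Big\}, \tag{3.1}$$

*and sets $w^+=\ell_0(w,y_1,\dots,y_n)$. Every block occurs among the indices $i(j)$. The indices, the matrices $H_j\succ0$ and the linear maps $\ell_j$ may depend on $A$, but not on $F$ or $\rho$. We write $\xi_j=\ell_j-H_jy_j\in\rho^{-1}\partial f_{i(j)}(y_j)$.*

*The scheme is consistent if there is a linear map $\iota$ such that, for all $x\in K$ and $u\in\mathbb R^m$, substituting $w=\iota(x,u)$ and $y_j=x_{i(j)}$ gives $\xi_j=-A_{i(j)}^\top u$ and $w^+=w$.*

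Consistency says that a KKT pair is stored as a fixed point, at which every call returns the KKT values.

A scheme also applies to variables $x_i\in\mathbb R^{d_i\times q}$ with constraint $\sum_iA_ix_i=0$. All its linear maps then act column by column, while $f_i$ may couple the columns.

**Definition 3.** *A consistent scheme is universally convergent if, for every $q$, all proper closed convex $f_i$ admitting a KKT pair, and every initial state, the state converges to $\iota(x^*,u^*)$ for some KKT pair.*

Since $F$ can be rescaled, this property does not depend on $\rho$.

**Definition 4.** *The constraint is connected if $K$ is not invariant under the coordinate projection onto any nonempty proper subset of the blocks.*

A problem with a disconnected constraint splits into independent problems.

**Theorem 4.** *Let Assumption 1 hold and let the constraint be connected. For every universally convergent scheme there is a symmetric positive definite operator $M$ on $K$ with the following property. Let the $f_i$ be convex with bounded Lipschitz gradients, and start from $w^0=\iota(x^0,0)$ with $x^0\in K$. As $\rho\to\infty$, the state $w^{\lfloor\rho t\rfloor}$ converges locally uniformly to $\iota(X(t),0)$, where*

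$$M\dot X(t)+\Pi\nabla F(X(t))=0,\qquad X(0)=x^0. \tag{3.2}$$

No contraction property or Lyapunov function is assumed. The symmetry of $M$ follows from convergence alone.

### 3.2 Relaxation, Momentum and Repeated Sweeps

Fix $P$ and the order of the blocks. A *sweep scheme* stores finitely many copies of $x$ and of $u$. It repeats a fixed finite list of the following operations, at least one of which is a sweep:

- a sweep (1.2a) with penalty $\rho\rho_j$ and unscaled multiplier $\rho u$, where $\rho_j>0$;
- a multiplier step $u\leftarrow u+\beta_jAx$;
- replacement of a copy of $x$, or of $u$, by a scalar affine combination of the stored copies.

This includes any fixed number of sweeps per multiplier step. It also includes periodic schedules of penalties and dual steps, and of relaxation and momentum applied to $x$ or $u$.

**Corollary 1.** *Let Assumption 1 hold, let the constraint be connected, and let $\omega\ne0$. Then no sweep scheme is universally convergent.*

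## 4 Examples

### 4.1 Three Blocks, Consensus and Sharing

For $N=3$, the relation $\sum_iA_iv_i=0$ gives

$$\omega(v,v')=\langle A_2v_2,A_1v_1'\rangle-\langle A_1v_1,A_2v_2'\rangle, \tag{4.1}$$

and the same formula holds after a cyclic shift of the indices. Hence each orthogonality condition $A_i^\top A_j=0$ of Chen et al. (2016) implies $\omega=0$.

Orthogonality is not necessary. If $A=A'\otimes I$ and $\ker A'$ is a line, then $\omega=0$, because an antisymmetric form vanishes on a line. Consensus constraints $x_1=\dots=x_N$ have this form. In contrast, the sharing constraint $x_1+\dots+x_N=b$ has $\omega\ne0$ for every $N\ge3$.

### 4.2 An Invertible Last Block

When the last block is a slack or residual variable, we obtain an exact criterion for the unmodified method.

**Corollary 2.** *Let Assumption 1 hold, let $A_N$ be invertible, and let $d_i\ge4N$ for all $i$. Direct ADMM with $\beta=1$ converges from every initial point, on every convex problem with a KKT pair, if and only if $A_i^\top A_j=0$ for all $i<j<N$. If this condition fails, no constant choice of $(\rho,\beta,P)$ gives such a guarantee.*

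### 4.3 Generic Constraints

**Corollary 3.** *Let $N\ge3$ and $4N\le d_i\le m\le d-2$ for all $i$. For Lebesgue almost every $A\in\mathbb R^{m\times d}$, the conclusions of Theorems 2(b) and 3(b) hold.*

## 5 Conclusions

Under our rank and size assumptions, multi-block ADMM can be tuned to solve all convex problems exactly when its continuous limit is a gradient flow. Descent of the objective along the limit is not enough. When symmetry fails, the best admissible tuning has complexity $\kappa^{2/3}$ in place of $\kappa^{1/2}$.

Three cases are not settled here. Theorems 2(b) and 3(b) do not cover blocks with fewer than $4N$ columns. When $\omega=0$, we do not determine the smallest sufficient proximal weight, so direct ADMM is classified only in the setting of Corollary 2. Our negative results do not cover random, adaptive or nonperiodic parameters.

## A Preliminaries

We use two standard facts from linear algebra.

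**(F1)** Let $T(\theta)=T_0+\theta T_1+\mathcal O(\theta^2)$ be an analytic family of matrices. Suppose that $1$ is a semisimple eigenvalue of $T_0$, with spectral projector $\mathcal P$. For each eigenvalue $\lambda$ of $\mathcal PT_1$ on $\operatorname{range}\mathcal P$, the matrix $T(\theta)$ has an eigenvalue $1+\theta\lambda+o(\theta)$ (Kato, 1976, Chapter II, §2.3).

**(F2)** Let $\mathcal G\succeq0$ be Hermitian of rank $j$. As $t\to\infty$, $t^{-j}\det(B+t\mathcal G)$ converges, locally uniformly in $B$, to a positive constant times the determinant of the compression of $B$ to $\ker\mathcal G$. This follows by diagonalizing $\mathcal G$.

All our convergence estimates come from one identity.

**Lemma 1.** *Consider (2.1) and (1.2b) with any matrix $Q$. Write $Q-A^\top A=H+A^\top J+B$ with $H$ symmetric. For feasible $x$ and any $u$, set*

$$V_k=\|x^k-x\|_H^2+\beta^{-1}\|u^k-u\|^2,\qquad \mathcal D_k=\|\Delta x\|_H^2+2\langle J\Delta x,r^{k+1}\rangle+(2-\beta)\|r^{k+1}\|^2.$$

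*Then, with $e=x^{k+1}-x$,*

$$V_k-V_{k+1}=\mathcal D_k+2\langle B\Delta x,e\rangle+2\langle\xi^{k+1}+A^\top u,e\rangle. \tag{A.1}$$

*Proof.* Since $u^k+r^k=u^{k+1}+(1-\beta)r^{k+1}-A\Delta x$, equation (2.1) becomes

$$\xi^{k+1}+A^\top u=-A^\top\big(u^{k+1}-u+(1-\beta)r^{k+1}+J\Delta x\big)-(H+B)\Delta x. \tag{A.2}$$

Take the inner product with $2e$, and use $Ae=r^{k+1}$ together with

$$2\langle H\Delta x,e\rangle=\|e\|_H^2-\|x^k-x\|_H^2+\|\Delta x\|_H^2,$$

$$2\langle u^{k+1}-u,r^{k+1}\rangle=\beta^{-1}\big(\|u^{k+1}-u\|^2-\|u^k-u\|^2\big)+\beta\|r^{k+1}\|^2.\qquad\square$$

## B Proofs of the Theorems Related to Multi-Block ADMM

### B.1 Proof of Theorem 1

(i) *Passage to the limit.* The matrix $Q$ is block triangular with positive definite diagonal blocks, so it is invertible. With $\mathcal C=AQ^{-1}A^\top$, equation (2.1) gives

$$r^{k+1}=r^k-\mathcal C(u^k+r^k)-AQ^{-1}\xi^{k+1},\qquad u^{k+1}=u^k+\beta r^{k+1}. \tag{B.1}$$

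When $F=0$, every limit of (1.2) has $r=u=0$, and $(r^0,u^0)$ is arbitrary. Hence stability implies that the homogeneous part of (B.1) has spectral radius less than one. The converse also holds, because $\Delta x$ then decays geometrically.

Since $F$ is Lipschitz, $\xi^k=\mathcal O(1/\rho)$. Therefore $r^k$, $u^k$ and $\Delta x$ are $\mathcal O(1/\rho)$ uniformly in $k$, and the curves $X_\rho$ are uniformly Lipschitz.

Along a subsequence, $X_\rho\to X$ locally uniformly and $\dot X_\rho\to\dot X$ weak-$*$. We may also assume that the step functions equal to $\rho\xi^{k+1}$ on $(k/\rho,(k+1)/\rho]$ converge weak-$*$ to some $\Xi$. Then $AX=b$, and projecting (2.1) onto $K$ gives $\Pi(\Xi+Q\dot X)=0$. Integrating the subgradient inequality against nonnegative test functions and passing to the limit shows that $\Xi\in\partial F(X)$ almost everywhere. This proves (2.3).

(ii) *Descent and uniqueness.* We have $\dot X\in K$. The chain rule for convex functions (Brézis, 1973, Lemme 3.3) and (2.2) give

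$$\tfrac d{dt}F(X)=\langle\Xi,\dot X\rangle=-\|\dot X\|_S^2.$$

For $h=F(X)-F(x^*)$, convexity gives $h\le-\langle Q\dot X,X-x^*\rangle\le\|Q\|R\|\dot X\|$. Hence $\dot h\le-\lambda_{\min}(S)h^2/(\|Q\|R)^2$, which integrates to the stated bound.

If $\omega=0$ and $X,X'$ are solutions, monotonicity of $\partial F$ gives

$$\tfrac d{dt}\tfrac12\|X-X'\|_S^2=\langle Q(\dot X-\dot X'),X-X'\rangle\le0,$$

so $X=X'$.

(iii) *Stability for large $\tau$.* The eigenvalues $\lambda$ of the homogeneous part of (B.1) solve

$$\lambda^2-\big(2-(1+\beta)\gamma\big)\lambda+1-\gamma=0,$$

where $\gamma$ is an eigenvalue of $\mathcal C=\tau^{-1}AA^\top+\mathcal O(\tau^{-2})$. Thus $\gamma=\gamma_0+\mathcal O(\tau^{-2})$ for a positive real $\gamma_0\asymp\tau^{-1}$. At $\gamma=\gamma_0$ the roots are complex conjugates of modulus $\sqrt{1-\gamma_0}$, and the discriminant has modulus of order $\tau^{-1}$. Replacing $\gamma_0$ by $\gamma$ therefore moves the roots by $\mathcal O(\tau^{-3/2})$. For large $\tau$ they remain in the open unit disc. $\square$

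### B.2 An Instability Lemma

The next lemma gives both Theorem 2(b) and the new lower bounds in Theorem 3. For the latter, its constants must be uniform in the tuning.

**Lemma 2.** *Let Assumption 1 hold, with $b=0$, $\omega\ne0$ and $d_i\ge4N$ for all $i$. Let $0<\beta\le\bar\beta$ and $\operatorname{cond}S\le\chi$, and put $\sigma=\max\{1,\|S\|\}$. There are objectives of each of the following kinds for which (1.2) is a linear map with an eigenvalue of modulus greater than one:*

*(I) indicator functions of linear subspaces that do not depend on $\rho$;*

*(II) quadratic forms with $c_1(\rho\beta/\sigma)I\preceq\nabla^2f_i\preceq C_1\rho\sigma^2I$.*

*The constants $c_1,C_1>0$ depend only on $A$, $\chi$ and $\bar\beta$.*

*Proof.* All constants in this proof depend only on $A$, $\chi$ and $\bar\beta$.

(i) *Normalization.* Fix $v,v'\in K$ with $\omega(v,v')\ne0$. Let

$$E^{(i)}=\operatorname{span}\{v_i,v_i'\},\qquad E=E^{(1)}\times\dots\times E^{(N)},\qquad E_0=E\cap K.$$

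Since $v,v'\in E_0$ are independent, $\dim AE\le2N-2$.

The eigenvalues of $S/\sigma$ lie in $[c,1]$, because $S\succeq D/2$ and $\operatorname{cond}S\le\chi$. The block diagonal change of variables $x\mapsto(S/\sigma)^{1/2}x$ preserves the form of (1.2) and the value $\omega(v,v')$. It changes norms by bounded factors. We may therefore assume that $S=\sigma I$.

Let $E_1$ be the orthogonal complement of $E_0$ in $E$. Let $G$ be the compression of $A^\top A$ to $E_1$, and $W_0$ the compression of $W$ to $E_0$. The spaces $E$ and $E_0$ were fixed before the change of variables, so

$$cI\preceq G\preceq CI,\qquad c\le\omega_0:=\|W_0\|\le C. \tag{B.2}$$

The real antisymmetric operator $W_0$ has $\pm\mathrm i\omega_0$ among its eigenvalues.

(ii) *The objectives.* For $i=1,\dots,N$ in turn, choose a subspace $U_i\subset\mathbb R^{d_i}$ of the same dimension as $E^{(i)}$ such that

$$U_i\perp E^{(i)},\qquad A_iU_i\perp AE+\sum_{j<i}A_jU_j.$$

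There are at most $2+(2N-2)+(2N-2)=4N-2$ linear conditions, so this is possible. Choose $Y_i:E^{(i)}\to U_i$ such that $A_iY_i$ is an isometry, and put $Y=\operatorname{diag}(Y_i)$. Then $\|Y\|\le C$ and $YE\perp E$. For $p,p'\in E$ and real $\theta$,

$$\langle A(p+\theta Yp),A(p'+\theta Yp')\rangle=\langle Ap,Ap'\rangle+\theta^2\langle p,p'\rangle. \tag{B.3}$$

For a small constant $\varepsilon>0$, to be fixed below, set

$$s_0=\frac{\varepsilon\beta}\sigma,\qquad\theta^2=\varepsilon s_0,\qquad\Lambda=\frac\beta{s_0}=\frac\sigma\varepsilon.$$

These satisfy

$$\Lambda\theta^2=\sigma s_0=\varepsilon\beta,\qquad\sigma\theta^2=\varepsilon^2\beta,\qquad\theta=\mathcal O(\varepsilon),\qquad\Lambda^{-1}\le\varepsilon. \tag{B.4}$$

Every $x$ decomposes uniquely, block by block, as $x=p+\theta Yp+z$ with $p\in E$ and $z\in E^\perp$. In case (I), let $F$ be the indicator function of $\{z=0\}$. In case (II), let

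$$\rho^{-1}F(x)=\tfrac12\theta^2\|p\|^2+\tfrac12\Lambda^2\|z\|^2.$$

Both functions are separable over the blocks. The map $x\mapsto(p,z)$ and its inverse are uniformly bounded, so the Hessian bounds in (II) hold once $\varepsilon$ is fixed.

(iii) *The characteristic matrix.* For complex $s\ne0,1$, put $\lambda=(1-s)^{-1}$ and try

$$x^k=\lambda^kx,\qquad u^k=\lambda^k\beta Ax/s.$$

This satisfies (1.2b). By (2.2), in case (II) it satisfies (2.1) exactly when $Z(s)x=0$, where

$$Z(s)=\rho^{-1}\nabla^2F+g(s)A^\top A+s(\sigma I+W),\qquad g(s)=\frac\beta s+1-\beta-\frac s2.$$

In case (I), the Hessian is omitted and the bilinear form of $Z(s)$ is restricted to $\{z=0\}$. It suffices to find $s$ with $0<|1-s|<1$ at which this form is singular.

We parametrize $s$ by a point $t$ in the disc $|t+\mathrm i\omega_0|\le\omega_0/2$:

$$s=s_0\zeta,\qquad\zeta=\mathrm i\,(1-t/\sigma)^{-1/2},$$

with the principal square root. The number $a=1-t/\sigma$ satisfies $\operatorname{Im}a\ge\omega_0/(2\sigma)$. It also satisfies $\sqrt3/2\le|a|\le C$, since the argument of $t$ is within $\pi/6$ of $-\pi/2$. Hence $\zeta$ is holomorphic in $t$, and

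$$|\zeta|\asymp1,\qquad\operatorname{Re}\zeta\ge\frac{\operatorname{Im}a}{2|a|^{3/2}}\ge\frac c\sigma,\qquad\sigma(\zeta+\zeta^{-1})=\zeta t. \tag{B.5}$$

Moreover, $g(s)=\Lambda/\zeta+\mathcal O(1)$.

Write the bilinear form of $Z(s)$ in the coordinates $(p_0,p_1,z)\in E_0\times E_1\times E^\perp$, where $p=p_0+p_1$. By (B.3)–(B.5),

$$Z_{00}=\big(g(s)\theta^2+s\sigma\big)I+sW_0+\mathcal O(\theta^2+s_0\sigma\theta^2+s_0\theta)=s_0\big[\zeta(tI+W_0)+\mathcal O(\varepsilon)\big].$$

The term $A^\top A$ contributes nothing to $Z_{01}$ or $Z_{10}$, again by (B.3). The remaining blocks satisfy

$$Z_{11}=\Lambda\zeta^{-1}G+\mathcal O(1),\qquad Z_{zz}=\Lambda^2I+\mathcal O(\Lambda),$$

$$Z_{01},Z_{10}=\mathcal O(s_0),\qquad Z_{0z},Z_{z0}=\mathcal O(\Lambda\theta+s_0),\qquad Z_{1z},Z_{z1}=\mathcal O(\Lambda).$$

Multiply the three block rows and the three block columns by $s_0^{-1/2}$, $\Lambda^{-1/2}$ and $\Lambda^{-1}$, respectively. Uniformly on the disc, the result is

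$$\operatorname{diag}\big(\zeta(tI+W_0),\ \zeta^{-1}G,\ I\big)+\mathcal O(\sqrt\varepsilon). \tag{B.6}$$

In case (I) the same estimate holds with the last block deleted.

(iv) *An unstable root.* By (B.2) and (B.5), the determinant of (B.6) is a nonvanishing holomorphic factor times

$$\det(tI+W_0)+\mathcal O(\sqrt\varepsilon).$$

The monic polynomial $\det(tI+W_0)$ has at most $d$ roots, one of which is $-\mathrm i\omega_0$. Some circle centered at this root, with radius in $[\omega_0/4,\omega_0/2]$, stays at distance at least $\omega_0/(8d+8)$ from all the roots. On this circle the polynomial has modulus at least $c$. For small enough $\varepsilon$, Rouché's theorem gives a singular point inside the circle.

At that point, (B.5) gives $\operatorname{Re}s\ge cs_0/\sigma$, while $|s|^2\le C\varepsilon s_0/\sigma$. After decreasing $\varepsilon$ if necessary,

$$0<|1-s|^2=1-2\operatorname{Re}s+|s|^2<1.$$

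Hence $|\lambda|>1$. $\square$

### B.3 Proof of Theorem 2

(a) The hypothesis is $\Pi W\Pi=0$. Define

$$J=(AA^\top)^{-1}AW(I+\Pi).$$

Then $A^\top J=(I-\Pi)W(I+\Pi)$, whose antisymmetric part is $W-\Pi W\Pi=W$. The antisymmetric part of $Q-A^\top A=P-L^\top$ is also $W$. Therefore

$$H=P-L^\top-A^\top J$$

is symmetric, and Lemma 1 applies with $B=0$.

Choose $\tau_0$ such that $P\succeq\tau_0I$ implies $H\succeq I+J^\top J/(2-\beta)$. Then

$$\mathcal D_k\ge c\big(\|\Delta x\|^2+\|r^{k+1}\|^2\big).$$

By convexity, (A.1) gives

$$V_k-V_{k+1}\ge\mathcal D_k+2\rho^{-1}\big(F(x^{k+1})-F(x)\big)+2\langle u,r^{k+1}\rangle. \tag{B.7}$$

If $(x,u)$ is a KKT pair, the last two terms have a nonnegative sum. Thus $V_k$ is nonincreasing, the iterates are bounded, and $\Delta x\to0$ and $r^k\to0$. Since the graph of $\partial F$ is closed, (2.1) shows that every cluster point is a KKT pair. Centering $V_k$ at a cluster point proves that the whole sequence converges.

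Summing (B.7) with $x=x^*$ and using Jensen's inequality gives, for every $u$,

$$F(\bar x^k)-F(x^*)+\rho\langle u,A\bar x^k-b\rangle\le\frac{\rho V_0}{2k}.$$

The left side is nonnegative at $u=u^*$. Maximizing it over $\|u-u^*\|\le1$ gives $\|A\bar x^k-b\|=\mathcal O(1/k)$. The objective bound then follows by taking $u=u^*$.

(b) Translate $x$ by a feasible point, and apply Lemma 2 with $\bar\beta=\beta$ and $\chi=\operatorname{cond}S$. In both cases $(0,0)$ is a KKT pair, and in case (I) the iteration does not depend on $\rho$. A linear iteration with an eigenvalue outside the closed unit disc diverges exponentially from every point outside a proper subspace. $\square$

### B.4 Proof of Theorem 3

(i) *Attainable rates.* Take $\beta=1$ and center $V_k$ at the KKT pair. Put $\eta=\xi^{k+1}+A^\top u^*$. Strong convexity and cocoercivity give

$$2\langle\eta,e\rangle\ge\frac\mu\rho\|e\|^2+\frac\rho\nu\|\eta\|^2. \tag{B.8}$$

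Since $A^\top$ is injective, (A.2) gives

$$V_{k+1}\le\|e\|_H^2+C\big(\|\eta\|^2+\|Q-A^\top A\|^2\|\Delta x\|^2\big). \tag{B.9}$$

If $\omega=0$, take $P=\tau_0I$ and $H,J$ as in §B.3, with $\rho=\sqrt{\mu\nu}$. Then (A.1), (B.8) and (B.9) yield

$$V_k-V_{k+1}\ge c\|\Delta x\|^2+\kappa^{-1/2}\big(\|e\|^2+\|\eta\|^2\big)\ge c\kappa^{-1/2}V_{k+1}.$$

For the parallel method, the same computation applies with $H=\tau I-A^\top A$ and $J=B=0$.

For general $\omega$, take $J=0$ and $H=\tau I$. We use either $P=\tau I$ with $\tau\ge1$, or $P=0$ with $\tau=1$. In both cases $\|B\|\le b_0:=1+\|L\|$, so

$$2|\langle B\Delta x,e\rangle|\le\frac\tau2\|\Delta x\|^2+\frac{2b_0^2}\tau\|e\|^2.$$

With $\rho=\mu\tau/(3b_0^2)$ we obtain

$$V_k-V_{k+1}\ge c\Big(\tau\|\Delta x\|^2+\frac1\tau\|e\|^2+\frac\tau\kappa\|\eta\|^2\Big)\ge c\min\Big\{\frac1{\tau^2},\frac\tau\kappa\Big\}V_{k+1}.$$

The choices $\tau=\kappa^{1/3}$ and $\tau=1$ give $\delta\ge c\kappa^{-2/3}$ and $\delta_0\ge c\kappa^{-1}$.

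(ii) *Slow modes.* Translate so that $b=0$. Fix an admissible tuning with $\varrho<1$, and put $\sigma=\max\{1,\|S\|\}$. Take $F=\frac{\rho h}2\|x\|^2$ with $h\in[\mu/\rho,\nu/\rho]$. The iteration matrix in $(x,u)$ is $T=(\mathcal T+\mathcal M)^{-1}\mathcal M$, where

$$\mathcal T=\begin{pmatrix}hI+A^\top A&A^\top\\-A&0\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}Q-A^\top A&-A^\top\\0&\beta^{-1}I\end{pmatrix}.$$

With $A^+=A^\top(AA^\top)^{-1}$, we have

$$\mathcal T^{-1}=\begin{pmatrix}\Pi/h&-A^+\\(A^+)^\top&h(AA^\top)^{-1}+I\end{pmatrix}.$$

Since $(I-T)^{-1}=I+\mathcal T^{-1}\mathcal M$ and $K\ne\{0\}$,

$$\frac{d+m}{1-\varrho}\ge\operatorname{tr}(I-T)^{-1}=d+\frac{\operatorname{tr}(\Pi S)}h+\frac{h\operatorname{tr}(AA^\top)^{-1}+m}\beta\ge c\Big(\frac\sigma h+\frac h\beta\Big).$$

The two extreme values of $h$ give

$$1-\varrho\le\frac{C\mu}{\rho\sigma},\qquad1-\varrho\le\frac{C\rho\beta}\nu. \tag{B.10}$$

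Multiplying these and using $\beta<2$ gives

$$(1-\varrho)^2\le\frac C{\sigma\kappa}. \tag{B.11}$$

Since $\sigma\ge1$, this completes part (a).

(iii) *The effect of circulation.* Assume the hypotheses of (b). Because $\varrho<1$, the quadratic in Lemma 2(II), with $\bar\beta=2$, cannot belong to the class. Hence

$$\mu>c_1\rho\beta/\sigma\qquad\text{or}\qquad\nu<C_1\rho\sigma^2.$$

In the first case use the second bound of (B.10), and in the second case use the first bound. Either way,

$$1-\varrho\le C\sigma/\kappa. \tag{B.12}$$

Multiplying (B.11) by (B.12) gives $(1-\varrho)^3\le C\kappa^{-2}$. If $P=0$, then $\sigma$ depends only on $A$, and (B.12) gives $1-\varrho\le C/\kappa$. $\square$

### B.5 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The terms with $i=N$ in Definition 1 cancel, because $\sum_{j<N}A_jv_j=-A_Nv_N$ on $K$. Since $A_N$ is invertible, the components $v_1,\dots,v_{N-1}$ of $v\in K$ are arbitrary. Thus $\omega=0$ exactly when $A_i^\top A_j=0$ for all $i<j<N$.

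If this fails, Theorem 2(b) applies. If it holds, the first $N-1$ updates form one joint minimization, and $[A_1,\dots,A_{N-1}]$ has full column rank. The method is then two-block ADMM, which converges under these rank conditions whenever a KKT pair exists (Eckstein & Bertsekas, 1992, Theorem 8). $\square$

*Proof of Corollary 3.* Assumption 1 holds for almost every $A$. Choose $v,v'$ supported on the first three blocks, with $v_i,v_i'$ independent for each $i\le3$. Consider the linear space of matrices that annihilate $v$ and $v'$.

On this space the four vectors in (4.1) can be prescribed freely, so $\omega(v,v')$ is a nonzero polynomial in $A$. The space contains matrices of rank $m$, since $m\le d-2$. Hence it contains a matrix of rank $m$ with $\omega\ne0$. It follows that the polynomial matrix $\det(AA^\top)^2\,\Pi W\Pi$ is not identically zero on $\mathbb R^{m\times d}$, so it vanishes only on a null set. $\square$

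## C Proofs of the Theorems Related to General Splitting Schemes

### C.1 Proof of Theorem 4

We take $\rho=1$ except in step (ii).

(i) *The two metrics.* The equations of a scheme are linear in $(w,y_j,\xi_j)$. Regarding the $\xi_j$ as inputs, we can solve successively for the $y_j$ and write

$$w^+=Tw+\sum_jR_j\xi_j. \tag{C.1}$$

Regarding instead the $y_j$ as inputs and the $\xi_j$ as outputs, we write

$$w^+=T'w+\sum_jR_j'y_j. \tag{C.2}$$

The matrix $T$ is the iteration for $F=0$, whose KKT pairs form $K\times\{0\}$. The matrix $T'$ is the iteration for the indicator function of $\{0\}$, whose KKT pairs form $\{0\}\times\mathbb R^m$. The map $\iota$ is injective on each of these spaces, since the outputs recover $x$ and $A^\top u$, respectively. Universal convergence therefore defines linear maps $\pi,\pi'$ by

$$T^kw\to\iota(\pi w,0),\qquad T'^kw\to\iota(0,\pi'w).$$

These limits are the spectral projectors for the eigenvalue $1$, which is semisimple. All other eigenvalues lie in the open unit disc. For $a,x\in\mathbb R^d$ define

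$$\Gamma a=-\pi\sum_jR_ja_{i(j)}\in K,\qquad\Gamma'x=\pi'\sum_jR_j'x_{i(j)}\in\mathbb R^m.$$

We claim that $\ker\Gamma=\operatorname{range}A^\top$ and $\ker\Gamma'=K$. By consistency, $\iota(0,u)$ is a fixed point of (C.1) with inputs $-A_{i(j)}^\top u$. Applying $\pi$ gives $\Gamma A^\top u=0$. In the same way, $\Gamma'x=0$ for $x\in K$.

Conversely, suppose $\Gamma a=0$. Then $\sum_jR_ja_{i(j)}\in\operatorname{range}(I-T)$, so the scheme has a fixed point for the objective $\langle a,\cdot\rangle$. Restrict each $f_i$ to a box containing $0$ and all the points returned by its calls at this fixed point. The point is still fixed, and the new problem has a KKT pair. By universal convergence, the fixed point equals $\iota(x^*,u^*)$ for some KKT pair. Consistency then gives $a=-A^\top u^*$.

Similarly, if $\Gamma'x=0$, the scheme has a fixed point for the indicator function of $\{x\}$. It remains fixed for $f_i=C\|\cdot-x_i\|$ with $C$ large. This problem has a KKT pair, and consistency gives $x=x^*\in K$.

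The claim follows. Hence there are invertible real operators $M$ on $K$ and $M'$ on $\mathbb R^m$ such that

$$\Gamma=M^{-1}\Pi,\qquad\Gamma'=M'^{-1}A.$$

(ii) *The limit.* For objectives with bounded Lipschitz gradients, all inputs in (C.1) are $\mathcal O(1/\rho)$. Put $X^k=\pi w^k$. The spectral gap of $T$ gives $w^k=\iota(X^k,0)+\mathcal O(1/\rho)$ uniformly in $k$. By consistency, $y_j=X^k_{i(j)}+\mathcal O(1/\rho)$. Applying $\pi$ to (C.1) yields

$$X^{k+1}=X^k-\rho^{-1}\Gamma\nabla F(X^k)+\mathcal O(\rho^{-2}).$$

This is Euler's method for (3.2) with local error $\mathcal O(\rho^{-2})$, and Grönwall's inequality proves convergence. It remains to show that $M$ is symmetric positive definite.

(iii) *A family of test problems.* Take $q=4d$ columns, and identify a variable with a pair $(p,z)$ of complex $d\times d$ matrices. Real operators act on these column by column, and $\langle\cdot,\cdot\rangle$ now denotes the Hermitian Frobenius product.

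Let $G,G',Y$ be complex linear operators on $\mathbb C^{d\times d}$ that are block diagonal with respect to the $N$ blocks of rows. Let $G$ and $G'$ be Hermitian positive semidefinite. For $\theta>0$ define

$$F_\theta(p,z)=\frac\theta2\langle p,Gp\rangle+\sup_\eta\Big\{\operatorname{Re}\langle\eta,z-\theta Yp\rangle-\frac\theta2\langle\eta,G'\eta\rangle\Big\}.$$

This function is proper, closed, convex and block separable, and the origin is a KKT pair. We have $(\xi,\eta)\in\partial F_\theta(p,z)$ exactly when

$$\xi=\theta(Gp-Y^*\eta),\qquad z=\theta(Yp+G'\eta). \tag{C.3}$$

Use the representation (C.1) on the columns of $p$, and (C.2) on the columns of $z$. By (C.3), the inputs $(\xi,z)$ of each call are $\theta$ times a linear function of its outputs $(p,\eta)$. For small $\theta$ the iteration is therefore an analytic family of complex linear maps

$$T(\theta)=(T\oplus T')+\theta T_1+\mathcal O(\theta^2).$$

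The fixed space of $T\oplus T'$ is parametrized by pairs $(p,u)$ with $Ap=0$ and $u\in\mathbb C^{m\times d}$. At such a state, with zero inputs, the outputs are the blocks of $p$ and of $\eta=-A^\top u$. By the definitions of $\Gamma$ and $\Gamma'$, the reduced operator in (F1) is

$$(p,u)\mapsto\Big(-M^{-1}\Pi(Gp+Y^*A^\top u),\ \ M'^{-1}A(Yp-G'A^\top u)\Big).$$

An eigenvalue with positive real part would make $T(\theta)$ unstable for small $\theta>0$, contradicting universal convergence. Thus, for all $G,G',Y$ as above, every root of

$$\det\begin{pmatrix}\lambda M+\Pi G&\Pi Y^*A^\top\\-AY&\lambda M'+AG'A^\top\end{pmatrix}=0 \tag{C.4}$$

has $\operatorname{Re}\lambda\le0$. The determinant is taken on the space of these pairs $(p,u)$.

(iv) *Isolating one primal and one dual direction.* Choose $p$ of unit norm whose columns span the complexification of $K$. Choose $u$ of unit norm whose columns span $\mathbb C^m$. Connectedness gives $p_i\ne0$ for every $i$, and Assumption 1 gives $A_i^\top u\ne0$.

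Let $G_i$ be $t$ times the orthogonal projector onto $p_i^\perp$, and let $G_i'$ be $t$ times the orthogonal projector onto $(A_i^\top u)^\perp$. Choose $Y$, supported on the first block, such that $\gamma=\langle u,AYp\rangle\ne0$.

Suppose $A\tilde p=0$ and $G\tilde p=0$. Then $\tilde p_i=c_ip_i$ for some scalars $c_i$. Since the columns of $p$ span the complexification of $K$, the operator $\operatorname{diag}(c_iI)$ preserves that space. So do its spectral projectors, which are coordinate projections onto sets of blocks. By connectedness, all the $c_i$ are equal.

The same argument applies to $K^\perp=\operatorname{range}A^\top$, which is invariant under the same coordinate projections as $K$. It shows that $G'A^\top\tilde u=0$ only when $\tilde u\in\mathbb Cu$.

The coefficient of $t$ in the matrix of (C.4) is therefore Hermitian positive semidefinite, with kernel spanned by $(p,0)$ and $(0,u)$. By (F2), the normalized determinant converges as $t\to\infty$ to

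$$\lambda^2\langle p,Mp\rangle\langle u,M'u\rangle+|\gamma|^2.$$

If the coefficient of $\lambda^2$ were not in $[0,\infty)$, this polynomial would have a root with positive real part. By Hurwitz's theorem, so would (C.4) for large $t$. Hence

$$\langle p,Mp\rangle\langle u,M'u\rangle\in[0,\infty). \tag{C.5}$$

By homogeneity and density, (C.5) holds for all $p$ with $Ap=0$ and all $u$.

(v) *Symmetry.* Since $M'\ne0$, there is a complex $u$ with $\langle u,M'u\rangle\ne0$. By (C.5), all nonzero values of $\langle p,Mp\rangle$ lie on a single ray from the origin. As $M$ is real, replacing $p$ by $\bar p$ conjugates the value, so the ray is real.

An operator whose complex quadratic form is real is Hermitian. Thus $M$ is symmetric and semidefinite, and it is definite because it is invertible. Finally, (C.4) with $G=I$ and $Y=0$ shows that $-M^{-1}$ has no positive eigenvalue. Hence $M\succ0$. $\square$

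### C.2 Proof of Corollary 1

A sweep scheme is stationary and consistent, with $\iota(x,u)$ placing $x$ and $u$ in all their copies. Suppose that it is universally convergent, and run it with $\rho=1$ on a linear objective $\langle a,\cdot\rangle$.

The operator $Q_K=\Pi Q|_K$ is invertible, since its symmetric part is positive definite. Put $v=Q_K^{-1}\Pi a$, and choose $\bar u$ with $a+A^\top\bar u=Qv$. Start from $\iota(0,\bar u)$.

A sweep from a point $x\in K$ with multiplier $\bar u$ returns $x-v/\rho_j$. A multiplier step at such a point changes nothing. By induction, all copies of $u$ remain equal to $\bar u$, and all copies of $x$ are multiples of $v$ with coefficients independent of $a$.

On the other hand, (C.1) gives $w^k/k\to\iota(-\Gamma a,0)$. Hence $M^{-1}$ is a scalar multiple of $Q_K^{-1}$, and the scalar is nonzero. By Theorem 4, $Q_K$ is symmetric. This means that $\omega=0$, a contradiction. $\square$
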